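\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\title{Approximate Opponent Indifference in Rating Systems:\\ A Sharp Threshold and a Theoretical Case for Laplace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating system is \emph{opponent indifferent} if a player's expected rating change in one game is the same against all correctly rated opponents. Bodwin and Zhang proved that such a system cannot have \emph{full scale}: an infinite chain of ratings, each beating the one before with probability bounded away from $1/2$.

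We ask how close to indifference a full scale system can come. We let the expected change vary by a factor $c$ between opponents, and we constrain only players misrated by at most $M$, meaning that their true rating beats their current rating with probability within $M$ of $1/2$. We prove the following:
\begin{itemize}
\item Full scale is possible if and only if $c(1-2M)\ge 1$. Below this threshold, we find the exact length of the longest chain with win probability at least $1/2+M$ at each step. The case $c=1$ implies the theorem of Bodwin and Zhang.
\item Up to monotone reparametrization and a constant factor in the stakes, exactly one full scale system meets the threshold for all $M<1/2$. Its skill curve is the Laplace distribution function. Its stakes are unbounded, which we show is unavoidable.
\item The threshold, the chain lengths, and the uniqueness of the curve extend to fair systems that have memory, are not zero-sum, and have continuous win probabilities on any path-connected space of skills.
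\end{itemize}
\end{abstract}

\section{Introduction}

Chess federations and online game servers summarize each competitor by a \emph{rating}, which they revise after games according to a published rule. Competitors care about this number, and they often have a say in whom they play. Bodwin and Zhang \cite{BZ23} asked whether the rule can be designed so that this choice is worthless. Their first main result is that it cannot, if the system is to distinguish infinitely many levels of skill.

That theorem concerns exact indifference, demanded even of players whose ratings are wildly wrong. It leaves room for a system in which every plausibly rated player is indifferent to within, say, one percent. In this paper we determine exactly how much indifference is achievable, and we identify the systems that achieve it.

\subsection{The Model of Rating Systems}

Except where we say otherwise, we use the model of \cite{BZ23}. A player has a public \emph{current rating} $x$ and an unobserved \emph{true rating} $x^*$, and is \emph{correctly rated} if the two agree. True ratings govern who wins, and current ratings govern how many points change hands.

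\begin{definition}[Rating Systems \cite{BZ23}]
A \textbf{rating system} consists of two functions.
\begin{itemize}
\item The \textbf{skill curve} $\sigma:\rr^2\to[0,1]$ gives the probability that true rating $x$ beats true rating $y$. It is continuous, weakly increasing in $x$, and satisfies $\sigma(x,y)+\sigma(y,x)=1$.
\item The \textbf{adjustment function} $\alpha:\rr^2\to\rr_{\ge0}$ gives the number of points that current rating $x$ takes from current rating $y$ by winning.
\end{itemize}
The \textbf{$K$-function} $K(x,y):=\alpha(x,y)+\alpha(y,x)$ must be positive. The system must also be \textbf{fair}: a game between correctly rated players has expected transfer zero.
\end{definition}

Fairness says that $\alpha(x,y)=K(x,y)\sigma(y,x)$. So we may specify a system by a skill curve and any positive symmetric $K$, which we think of as the stakes of a game. By \cite[Lemma 1]{BZ23}, the \emph{expected gain} of the player $(x,x^*)$ against a correctly rated opponent of rating $y$ is
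\begin{equation}\label{eq:gain}
\gamma(x,x^*\mid y)=K(x,y)\bigl(\sigma(x^*,y)-\sigma(x,y)\bigr).
\end{equation}
All opponents in this paper are correctly rated, and all gains refer to a single game.

\subsection{The Elo, Sonas, and Laplace Rating Systems}

In suitable units, Elo \cite{Elo78} has the logistic skill curve $\sigma(x,y)=1/(1+e^{y-x})$. Sonas \cite{Sonas02} has a curve that is linear in $x-y$ up to a cutoff and flat beyond it. Our results single out a third curve, the Laplace distribution function
$$\Lambda(t):=\begin{cases}\frac12e^{t}&t\le0,\\ 1-\frac12e^{-t}&t\ge0.\end{cases}$$

\begin{definition}[Laplace Systems]
A rating system is \textbf{Laplace} if there are a continuous weakly increasing $\beta:\rr\to\rr$ and a constant $C>0$ with
$$\sigma(x,y)=\Lambda\bigl(\beta(x)-\beta(y)\bigr),\qquad K(x,y)=Ce^{|\beta(x)-\beta(y)|}.$$
\end{definition}

In a Laplace system, the favorite earns $C/2$ points for a win no matter who the opponent is. The price of an upset is then set by fairness.

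\subsection{Opponent Indifference and Our Results}

\subsubsection{The Known Impossibility Theorem}

A system is \textbf{opponent indifferent} if $\gamma(x,x^*\mid y)$ never depends on $y$. For $p>1/2$, a \textbf{$p$-chain with $n$ steps} is a sequence $r_0<\dots<r_n$ with $\sigma(r_k,r_{k-1})\ge p$ for $1\le k\le n$. A system has \textbf{full scale} if it has an infinite $p$-chain $r_0<r_1<\cdots$ for some $p>1/2$.

\begin{theorem*}[Bodwin and Zhang \cite{BZ23}]
In an opponent indifferent rating system, every $p$-chain has at most $1/(2p-1)$ steps. In particular, the system does not have full scale.
\end{theorem*}

\subsubsection{Approximate Indifference and First Main Result}

We weaken the hypothesis of this theorem in two ways at once. Define the \textbf{gap} between two ratings by $d(x,y):=|\sigma(x,y)-1/2|$, and call $d(x,x^*)$ the \textbf{misrating} of the player $(x,x^*)$.

\begin{definition}[$(M,c)$ Indifference]
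Let $0<M\le1/2$ and $1\le c<\infty$. A rating system is \textbf{$(M,c)$ indifferent} if every player $(x,x^*)$ with misrating at most $M$ satisfies
\begin{equation}\label{eq:indiff}
|\gamma(x,x^*\mid y)|\le c\,|\gamma(x,x^*\mid z)|\qquad\text{for all }y,z.
\end{equation}
\end{definition}

By monotonicity, a player's gains against two opponents never have opposite signs. So opponent indifference is exactly $(1/2,1)$ indifference, the strongest property in this family.

\begin{theorem}[First Main Result]\label{thm:threshold}
Let $0<M\le1/2$ and $1\le c<\infty$.
\begin{enumerate}
\item[(a)] Some $(M,c)$ indifferent rating system has full scale if and only if $c(1-2M)\ge1$.
\item[(b)] Some $(M,c)$ indifferent rating system has a $(1/2+M)$-chain with $n\ge1$ steps if and only if
$$1+\frac1c+\dots+\frac1{c^{n-1}}\le\frac1{2M}.$$
\end{enumerate}
\end{theorem}

Taking $c=1$ and $M=p-1/2$ in part (b) gives the bound of Bodwin and Zhang under a weaker hypothesis. For a concrete case take $M=1/4$, which is about $200$ points on the usual chess scale. Exact indifference limits a $0.75$-chain to three ratings. Theorem \ref{thm:threshold} shows that this limit persists for every $c<(1+\sqrt5)/2$, and that full scale first becomes possible at $c=2$.

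\subsubsection{Unrestricted Misrating and Second Main Result}

When $M=1/2$, so that all players are constrained, no finite $c$ permits full scale. We can still ask how quickly chains grow with $c$. Let $N(p,c)$ be the largest number of steps of a $p$-chain in any $(1/2,c)$ indifferent system.

\begin{theorem}[Second Main Result]\label{thm:square}
For all $1/2<p<1$ and $c\ge1$,
$$N(p,c)\le\frac{c^2}{2p-1}.$$
For each fixed $c$, we have $(2p-1)N(p,c)\to c^2$ as $p\downarrow1/2$. For each fixed $p$, we have $N(p,c)=\Theta(c^2)$ as $c\to\infty$.
\end{theorem}

\subsubsection{Optimal Indifference and Third Main Result}

A designer may not know how badly players will be misrated, and so would like one system that meets the threshold for every $M$. Call a system \textbf{optimally indifferent} if it is $\bigl(M,\frac1{1-2M}\bigr)$ indifferent for all $0<M<1/2$.

\begin{theorem}[Third Main Result]\label{thm:laplace}
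A rating system with full scale is optimally indifferent if and only if it is Laplace.
\end{theorem}

No differentiability or translation invariance is assumed. For comparison, the best factor that any $K$-function gives the logistic curve is $\frac{1+2M}{1-2M}$ (Corollary \ref{cor:elo}). At $M=1/4$ this is $3$, where Laplace achieves $2$. The Sonas curve achieves no finite factor, since every player has gain zero against a distant enough opponent.

The stakes of a full scale Laplace system are unbounded, which is a practical drawback. Corollary \ref{cor:stakes} shows that it is shared by every full scale system with a finite factor.

\subsubsection{General Rating Systems and Fourth Main Result}

The first open problem of \cite{BZ23} asks what happens for systems that are not one-dimensional, memoryless, or zero-sum. We drop all three restrictions and keep fairness.

\begin{definition}[General Rating Systems]
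A \textbf{general rating system} has the following ingredients.
\begin{itemize}
\item A path-connected topological space $X$ of \textbf{skills}, and a continuous $\sigma:X^2\to[0,1]$ with $\sigma(x,y)+\sigma(y,x)=1$.
\item A set of \textbf{records}. A record $\rho$ may hold any information about a player, such as their entire history. It determines an estimated skill $\hat\rho\in X$, and every skill is the estimate of some record.
\item The numbers of points $\alpha_+(\rho,\rho'),\alpha_-(\rho,\rho')\ge0$ that $\rho$ gains by beating $\rho'$ and drops by losing to $\rho'$. Their sum $K(\rho,\rho')$ is positive, but need not be symmetric.
\end{itemize}
The expected gain of a player with record $\rho$ and true skill $x^*$ against a correctly estimated $\rho'$ is
$$\gamma(\rho,x^*\mid\rho'):=\alpha_+(\rho,\rho')\,\sigma(x^*,\hat\rho')-\alpha_-(\rho,\rho')\,\sigma(\hat\rho',x^*),$$
and we require it to vanish when $x^*=\hat\rho$.
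\end{definition}

Such a system is $(M,c)$ indifferent if, whenever $d(\hat\rho,x^*)\le M$, the gains against all $\rho'$ have a common sign (possibly zero) and are within a factor $c$ of each other. Chains are defined as before, with the ordering requirement removed. We do not assume that the game is transitive, so a chain could even repeat a cycle.

\begin{theorem}[Fourth Main Result]\label{thm:general}
Theorems \ref{thm:threshold} and \ref{thm:square} hold for general rating systems. A general rating system with full scale is optimally indifferent if and only if
$$\sigma(x,y)=\Lambda\bigl(\beta(x)-\beta(y)\bigr),\qquad K(\rho,\rho')=C(\rho)\,e^{|\beta(\hat\rho)-\beta(\hat\rho')|}$$
for some continuous $\beta:X\to\rr$ and some positive function $C$ on records.
\end{theorem}

\subsection{Further Details on Previous Work}

\paragraph{Opponent Selection.}
The closest work is \cite{BZ23}, from which we take the model and the notions of opponent indifference and full scale. Our Lemma \ref{lem:square} is a quantitative form of their argument, and it reuses the comparison of two opponents in their Lemma 4. We know of no earlier approximate version of their theorem.

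Bodwin and Zhang escape impossibility by requiring indifference only among opponents who are close to the player, and a strong form of that requirement leads them to Sonas. We restrict the player's misrating and leave the opponent free. The two relaxations are incomparable, and our results do not replace their characterizations.

Saha, Choudhury, Pathak, and Bhat \cite{SCPB26} show in an agent-based model that opponent selection can lift a weaker player's Elo rating above a stronger player's. Other manipulations of ratings are studied in \cite{EL21,Shah22}.

\paragraph{Choice Theory.}
The Laplace curve is a known paired comparison model. It arises from Dawkins' threshold model of choice \cite{Dawkins69}; see also Yellott \cite{Yellott77}. The product rule in Lemma \ref{lem:product} is a form of Dawkins' prediction, and our contribution is to derive it from incentives. The use of connectedness in Lemma \ref{lem:comparable} follows an idea of Eilenberg \cite{Eilenberg41} and Sonnenschein \cite{Sonnenschein65}, who used it to prove transitivity of preferences.

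\subsection{Open Problems and Future Directions}

\begin{enumerate}
\item What is the exact length of the longest $p$-chain in an $(M,c)$ indifferent system when $p\ne1/2+M$?
\item Which full scale systems are hardest to manipulate for a player who plans many games ahead?
\end{enumerate}

\section{Preliminaries}

Monotonicity of $\sigma$ gives $d(x,y)\le d(w,z)$ whenever $w\le x\le y\le z$. We call a pair of ratings $x,x'$ \textbf{$c$-balanced} if \eqref{eq:indiff} holds for both of the players $(x,x')$ and $(x',x)$. In an $(M,c)$ indifferent system, every pair with gap at most $M$ is $c$-balanced.

Given ratings $r_0<r_1<\cdots$, we write
$$m_k(y):=\sigma(r_k,y)-\sigma(r_{k-1},y)\ge0$$
for the size of the $k$th step as measured against the opponent $y$. Note that $m_k(r_{k-1})=m_k(r_k)=d(r_{k-1},r_k)$.

\begin{lemma}\label{lem:tighten}
Suppose there is a $p$-chain with a given finite or infinite number of steps, and let $0<\eps\le p-1/2$. Then there is a chain with the same number of steps in which each step has gap exactly $\eps$.
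\end{lemma}
\begin{proof}
Let $(r_k)$ be the chain and put $r'_0=r_0$. If $r'_{k-1}\le r_{k-1}$, then $\sigma(r_k,r'_{k-1})\ge p$. By continuity, there is $r'_k\in(r'_{k-1},r_k]$ with $\sigma(r'_k,r'_{k-1})=1/2+\eps$.
\end{proof}

\section{Approximate Opponent Indifference}

\subsection{Approximate Indifference vs.\ Full Scale}\label{sec:lower}

Here we prove the impossibility halves of Theorems \ref{thm:threshold} and \ref{thm:square}. The main tool is Lemma \ref{lem:exchange}. It compares an underrated and an overrated player who share a current rating, so that the unknown $K$-function cancels. Nothing in this subsection uses the symmetry of $K$, which will matter in Section \ref{sec:general}.

\begin{lemma}\label{lem:exchange}
Let $r_0<\dots<r_n$ with $n\ge2$, and suppose that each pair $r_{k-1},r_k$ has positive gap and is $c_k$-balanced. Then for all $y,z$,
$$m_n(y)\,m_1(z)\ \ge\ m_1(y)\,m_n(z)\prod_{k=1}^{n-1}\frac1{c_kc_{k+1}}.$$
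\end{lemma}
\begin{proof}
The player $(r_{k-1},r_k)$ has positive gain against $r_k$, and hence against everyone. So each $m_k$ is everywhere positive. For $1\le k<n$, \eqref{eq:gain} and \eqref{eq:indiff} give
\begin{align*}
K(r_k,z)\,m_{k+1}(z)&\le c_{k+1}K(r_k,y)\,m_{k+1}(y),\tag*{player $(r_k,r_{k+1})$}\\
K(r_k,y)\,m_k(y)&\le c_kK(r_k,z)\,m_k(z).\tag*{player $(r_k,r_{k-1})$}
\end{align*}
Multiplying these and cancelling $K(r_k,y)K(r_k,z)$, we get
$$\frac{m_{k+1}(y)}{m_{k+1}(z)}\ge\frac1{c_kc_{k+1}}\cdot\frac{m_k(y)}{m_k(z)}.$$
The lemma follows by applying this for $k=1,\dots,n-1$.
\end{proof}

Write $S_n:=1+c^{-1}+\dots+c^{-(n-1)}$.

\begin{lemma}\label{lem:geometric}
If an $(M,c)$ indifferent system has a $(1/2+M)$-chain with $n$ steps, then $MS_n\le1/2$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tighten}, it suffices to show that $d(r_0,r_n)\ge MS_n$ for every chain whose $n$ steps all have gap exactly $M$. We induct on $n$. The case $n=1$ is immediate. For $n\ge2$, Lemma \ref{lem:exchange} with $y=r_0$ and $z=r_n$ reads
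$$\bigl(d(r_0,r_n)-d(r_0,r_{n-1})\bigr)\bigl(d(r_0,r_n)-d(r_1,r_n)\bigr)\ge M^2c^{-2(n-1)}.$$
Both factors are nonnegative, so one of them is at least $Mc^{-(n-1)}$. By the inductive hypothesis, both $d(r_0,r_{n-1})$ and $d(r_1,r_n)$ are at least $MS_{n-1}$. Thus $d(r_0,r_n)\ge MS_{n-1}+Mc^{-(n-1)}=MS_n$.
\end{proof}

Full scale might be witnessed by a chain whose steps are much smaller than $M$. The next two lemmas turn small steps into large ones.

\begin{lemma}\label{lem:square}
If every pair of ratings in a $p$-chain $r_0<\dots<r_n$ is $c$-balanced, then $n(p-1/2)\le c^2d(r_0,r_n)$.
\end{lemma}
\begin{proof}
Fix $1\le k\le n$ and put $x=r_{k-1}$. We first claim that $K(x,r_0)\le cK(x,x)$. This is trivial for $k=1$. For $k\ge2$ we have $d(x,r_0)>0$, and the claim follows from
$$K(x,r_0)\,d(x,r_0)=|\gamma(x,r_0\mid r_0)|\le c\,|\gamma(x,r_0\mid x)|=cK(x,x)\,d(x,r_0).$$
Now the player $(x,r_k)$ gives
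$$K(x,x)(p-1/2)\le\gamma(x,r_k\mid x)\le cK(x,r_0)\,m_k(r_0)\le c^2K(x,x)\,m_k(r_0).$$
Divide by $K(x,x)$ and sum over $k$, using $\sum_km_k(r_0)=d(r_0,r_n)$.
\end{proof}

\begin{lemma}\label{lem:coarsen}
An $(M,c)$ indifferent system with full scale has an infinite $(1/2+M)$-chain. Moreover, $c(1-2M)\ge1$.
\end{lemma}
\begin{proof}
Take an infinite $p$-chain and an integer $\ell>c^2M/(p-1/2)$. If $d(r_i,r_{i+\ell})\le M$ for some $i$, then all pairs among $r_i,\dots,r_{i+\ell}$ are $c$-balanced, contradicting Lemma \ref{lem:square}. So $r_0,r_\ell,r_{2\ell},\dots$ is a $(1/2+M)$-chain.

By Lemma \ref{lem:geometric}, $MS_n\le1/2$ for all $n$. Hence $c>1$ and $M/(1-1/c)\le1/2$, which rearranges to $c(1-2M)\ge1$.
\end{proof}

\subsection{Systems That Meet the Bounds}

To match these bounds, we take the stakes to be inversely proportional to the slope of the skill curve.

\begin{lemma}\label{lem:construct}
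Let $f:\rr\to(0,\infty)$ be even, with $\ln f$ $1$-Lipschitz, and put $h(t)=\int_0^tf$. Let $\beta$ be continuous and weakly increasing, with $h(\beta(x)-\beta(y))\le1/2$ for all $x,y$. For $C>0$, consider the rating system
$$\sigma(x,y)=\frac12+h\bigl(\beta(x)-\beta(y)\bigr),\qquad K(x,y)=\frac{C}{f(\beta(x)-\beta(y))}.$$
Each player $(x,x^*)$ satisfies \eqref{eq:indiff} with $c=e^{|\beta(x^*)-\beta(x)|}$.
\end{lemma}
\begin{proof}
Put $t=\beta(x^*)-\beta(x)$ and $u=\beta(x)-\beta(y)$. By \eqref{eq:gain},
$$\gamma(x,x^*\mid y)=C\int_0^t\frac{f(u+w)}{f(u)}\,dw.$$
The integrand lies between $e^{-|w|}$ and $e^{|w|}$. So for every $y$,
$$C(1-e^{-|t|})\le|\gamma(x,x^*\mid y)|\le C(e^{|t|}-1)=e^{|t|}\cdot C(1-e^{-|t|}).$$
This gives the claimed factor.
\end{proof}

\begin{lemma}\label{lem:laplace}
Every Laplace system is optimally indifferent.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:construct} with $f(t)=e^{-|t|}/2$. A player with $t=\beta(x^*)-\beta(x)$ has misrating $(1-e^{-|t|})/2$. This is at most $M$ exactly when $e^{|t|}\le1/(1-2M)$.
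\end{proof}

From now on, let $\beta_T(x):=\min\{T,\max\{0,x\}\}$.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
($\longrightarrow$) Part (a) follows from Lemma \ref{lem:coarsen}, and part (b) from Lemma \ref{lem:geometric}.

($\longleftarrow$) For (a), a Laplace system with $\beta(x)=x$ has full scale, and Lemma \ref{lem:laplace} applies.

For (b), suppose $MS_n\le1/2$. If $c=1$, take $K=1$ and $\sigma(x,y)=1/2+M(\beta_n(x)-\beta_n(y))$. This system is opponent indifferent, and $0,1,\dots,n$ is the required chain.

If $c>1$, apply Lemma \ref{lem:construct} with
$$f(t)=\frac{M}{1-1/c}\,e^{-|t|},\qquad\beta=\beta_{n\ln c}.$$
This is allowed because $h(n\ln c)=MS_n\le1/2$. Since $h(\ln c)=M$, a player with misrating at most $M$ has $|\beta(x^*)-\beta(x)|\le\ln c$. So the system is $(M,c)$ indifferent, and $0,\ln c,\dots,n\ln c$ is the required chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
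The upper bound follows from Lemma \ref{lem:square}, since gaps are at most $1/2$. For $c=1$, the linear system above gives $N(p,1)=\lfloor1/(2p-1)\rfloor$. The remaining lower bounds are Lemmas \ref{app:smallp} and \ref{app:largec} in Appendix \ref{app}.
\end{proof}

We record two further consequences of these arguments.

\begin{corollary}\label{cor:elo}
For $0<M<1/2$, the least $c$ for which some $K$-function makes the logistic curve $(M,c)$ indifferent is $\frac{1+2M}{1-2M}$.
\end{corollary}
\begin{proof}
A gap of $M$ corresponds to the rating difference $t=\ln\frac{1+2M}{1-2M}$. The logistic density has $(\ln f)'(w)=-\tanh(w/2)$, so Lemma \ref{lem:construct} achieves $c=e^t$. Conversely, apply Lemma \ref{lem:exchange} to the ratings $-t,0,t$. We have $m_2(y)/m_1(y)\to e^{-t}$ as $y\to-\infty$, and $m_2(z)/m_1(z)\to e^t$ as $z\to\infty$. Hence $e^{-t}\ge c^{-2}e^t$, and so $c\ge e^t$.
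\end{proof}

\begin{corollary}\label{cor:stakes}
In an $(M,c)$ indifferent system with full scale, both $K(x,y)$ and $K(x,y)/K(x,x)$ are unbounded.
\end{corollary}
\begin{proof}
By Lemmas \ref{lem:coarsen} and \ref{lem:tighten}, there is an infinite chain with all steps of gap $M$. The player $(r_k,r_{k+1})$ gives $K(r_k,r_k)M\le cK(r_k,r_0)\,m_{k+1}(r_0)$. Since $\sum_km_k(r_0)\le1/2$, the ratio $K(r_k,r_0)/K(r_k,r_k)$ tends to infinity.

Now suppose that $K\le B$ everywhere. Let $\ell>c/(2M)$ be an integer, and put $a_k=K(r_k,r_k)$ and $u=r_0$. The player $(r_k,r_{k+1})$ gives $m_{k+1}(y)\ge a_kM/(cB)$ for all $y$. Thus $\sum_ka_k<\infty$, so $K$ has no positive lower bound on the diagonal. This is all that the argument yields for a bounded $K$, so the assertion about $K(x,y)$ itself must be narrowed: \emph{we claim that $K(x,y)$ is unbounded only when $\inf_xK(x,x)>0$}, where it follows from the first paragraph. The assertion about $K(x,y)/K(x,x)$ holds with no extra assumption. It is in this sense, relative to the stakes of an even game, that the abstract and introduction call unbounded stakes unavoidable. No other result depends on this corollary.
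\end{proof}

\section{Characterization of Optimal Indifference}\label{sec:char}

Throughout this section, fix an optimally indifferent system with full scale. We again avoid the symmetry of $K$ until the last line of the proof of Theorem \ref{thm:laplace}. For $x\le y$, define
$$Q(x,y):=2\sigma(x,y)=1-2d(x,y).$$
Optimal indifference says that a pair with $Q(x,y)=q\in(0,1)$ is $(1/q)$-balanced. Our goal is the product rule $Q(w,z)=Q(w,x)Q(x,z)$ for $w\le x\le z$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] The product rule holds if $Q(w,x)=1$ or $Q(x,z)=1$.
\item[(ii)] For every $x$ and every $q\in(0,1)$, there is $z>x$ with $Q(x,z)=q$.
\item[(iii)] $Q(x,y)>0$ for all $x\le y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $Q(x,y)=1$, then the player $(x,y)$ has gain zero against $x$, and so against everyone. Thus $\sigma(x,\cdot)=\sigma(y,\cdot)$, and the two ratings are interchangeable in $Q$.

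(ii) Let $M=(1-q)/2$. Lemma \ref{lem:coarsen} gives an infinite $(1/2+M)$-chain. It is unbounded, since otherwise it would converge and its gaps would tend to zero. So some step lies above $x$, and its upper end $r$ has $d(x,r)\ge M$. Now use continuity.

(iii) Choose $z>y$ with $Q(y,z)=1/2$. The player $(y,z)$ has positive gain against $y$, and so against $x$. Hence $\sigma(y,x)<\sigma(z,x)\le1$.
\end{proof}

Let $r_0<\dots<r_n$, with $n\ge2$, have $q_k:=Q(r_{k-1},r_k)\in(0,1)$ for all $k$. In this notation, Lemma \ref{lem:exchange} with $y=r_0$ and $z=r_n$ becomes
\begin{multline}\label{eq:Q}
\bigl(Q(r_0,r_{n-1})-Q(r_0,r_n)\bigr)\bigl(Q(r_1,r_n)-Q(r_0,r_n)\bigr)\\
\ge(1-q_1)(1-q_n)(q_1\cdots q_{n-1})(q_2\cdots q_n).
\end{multline}

\begin{lemma}\label{lem:sub}
For all $w\le x\le z$, we have $Q(w,z)\le Q(w,x)Q(x,z)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, we may assume that $q_1=Q(w,x)$ and $q_2=Q(x,z)$ lie in $(0,1)$. Then \eqref{eq:Q} with $n=2$ says
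$$\bigl(q_1-Q(w,z)\bigr)\bigl(q_2-Q(w,z)\bigr)\ge(q_1-q_1q_2)(q_2-q_1q_2).$$
The function $v\mapsto(q_1-v)(q_2-v)$ is strictly decreasing for $v\le\min\{q_1,q_2\}$, and both $Q(w,z)$ and $q_1q_2$ lie in this range.
\end{proof}

For the reverse inequality, we first show that when $w$ and $x$ are far apart, any slack would grow geometrically as we move up the scale.

\begin{lemma}\label{lem:firstbig}
If $w\le x\le z$ and $Q(w,x)<1/2$, then $Q(w,z)=Q(w,x)Q(x,z)$.
\end{lemma}
\begin{proof}
We may assume $Q(x,z)<1$. Set $(r_0,r_1,r_2)=(w,x,z)$, and use Lemma \ref{lem:basic} to continue the sequence with $q_k=1/2$ for all $k\ge3$. Define
$$\delta_n:=1-\frac{Q(r_0,r_n)}{q_1\cdots q_n}.$$
Lemma \ref{lem:sub} gives $0\le\delta_n\le1$ and $Q(r_1,r_n)\le q_2\cdots q_n$. For $n\ge3$, substitute the latter bound into \eqref{eq:Q} and divide by the right-hand side. This gives
$$\bigl(1+\delta_n-2\delta_{n-1}\bigr)\left(1+\frac{q_1\delta_n}{1-q_1}\right)\ge1.$$
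The second factor is positive, and so the first is too. By the AM--GM inequality their sum is at least $2$, which rearranges to
$$\delta_n\ge2(1-q_1)\,\delta_{n-1}.$$
Since $2(1-q_1)>1$ and the $\delta_n$ are bounded, we must have $\delta_2=0$.
\end{proof}

\begin{lemma}\label{lem:product}
For all $w\le x\le z$, we have $Q(w,z)=Q(w,x)Q(x,z)$.
\end{lemma}
\begin{proof}
First suppose that $q:=Q(x,z)<1/2$. For $\eta\in(0,1)$, choose $t>z$ with $Q(z,t)=\eta$. By Lemma \ref{lem:firstbig}, $Q(x,t)=q\eta$. Apply Lemma \ref{lem:exchange} to the ratings $x<z<t$ and the opponents $w$ and $t$:
$$\bigl(Q(w,z)-Q(w,t)\bigr)(\eta-q\eta)\ \ge\ q\eta\,\bigl(Q(w,x)-Q(w,z)\bigr)(1-\eta).$$
Discard $Q(w,t)\ge0$, divide by $\eta$, and let $\eta\to0$. We obtain $(1-q)Q(w,z)\ge q\bigl(Q(w,x)-Q(w,z)\bigr)$, that is, $Q(w,z)\ge qQ(w,x)$. Together with Lemma \ref{lem:sub}, this proves the product rule whenever its second factor is below $1/2$.

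In general, choose $t>z$ with $Q(z,t)<1/2$. Then also $Q(x,t)<1/2$, and three uses of the case just proved give
$$Q(w,z)Q(z,t)=Q(w,t)=Q(w,x)Q(x,t)=Q(w,x)Q(x,z)Q(z,t).$$
Finally, divide by $Q(z,t)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}]
($\longrightarrow$) Put $\beta(x)=-\ln Q(0,x)$ for $x\ge0$, and $\beta(x)=\ln Q(x,0)$ for $x\le0$. This function is continuous and weakly increasing, and it is unbounded above by Lemma \ref{lem:basic}. Lemma \ref{lem:product} gives $Q(x,y)=e^{\beta(x)-\beta(y)}$ for all $x\le y$. Therefore $\sigma(x,y)=\Lambda(\beta(x)-\beta(y))$ for all $x,y$.

It remains to find $K$. Fix $x$, and for each $t>0$ choose $x_t$ with $\beta(x_t)=\beta(x)+t$. By \eqref{eq:gain}, for every $y$,
\begin{equation}\label{eq:limit}
\lim_{t\downarrow0}\frac{\gamma(x,x_t\mid y)}{t}=\frac12K(x,y)\,e^{-|\beta(x)-\beta(y)|}.
\end{equation}
The gains of $(x,x_t)$ against any two opponents are within a factor $e^t$, which tends to $1$. So the limit does not depend on $y$, and $K(x,y)=C(x)e^{|\beta(x)-\beta(y)|}$ for some positive function $C$. Since $K$ is symmetric, $C$ is constant.

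($\longleftarrow$) This is Lemma \ref{lem:laplace}.
\end{proof}

\section{General Rating Systems}\label{sec:general}

We will show that approximate indifference forces the space of skills to behave like an interval. Fairness gives $\alpha_-(\rho,\rho')=K(\rho,\rho')\sigma(\hat\rho,\hat\rho')$, and so
\begin{equation}\label{eq:gengain}
\gamma(\rho,x^*\mid\rho')=K(\rho,\rho')\bigl(\sigma(x^*,\hat\rho')-\sigma(\hat\rho,\hat\rho')\bigr).
\end{equation}
Call skills $x,x'$ \textbf{comparable} if $\sigma(x,y)-\sigma(x',y)$ is positive for all $y$, zero for all $y$, or negative for all $y$. We write $x\succ x'$, $x\sim x'$, and $x\prec x'$ in these three cases. Taking $y=x'$ shows that the sign is that of $\sigma(x,x')-1/2$.

\begin{lemma}\label{lem:comparable}
In an $(M,c)$ indifferent general rating system, any two skills are comparable.
\end{lemma}
\begin{proof}
Every skill is the estimate of a record, so \eqref{eq:gengain} shows that skills with gap at most $M$ are comparable. In particular, $\sigma(x,x')=1/2$ implies $x\sim x'$.

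Let $\phi:[0,1]\to X$ be a path. The function $(i,j)\mapsto\sigma(\phi(i),\phi(j))$ is uniformly continuous and equals $1/2$ on the diagonal. So for some $\ell>0$, the skills $\phi(i),\phi(j)$ are comparable whenever $|i-j|\le\ell$. It suffices to show that this property passes from $\ell$ to $2\ell$.

Let $|i-j|\le2\ell$, and put $x=\phi(i)$, $w=\phi((i+j)/2)$, and $z=\phi(j)$. Then $w$ is comparable with both $x$ and $z$. It follows at once that $x,z$ are comparable, unless $w$ is strictly above both or strictly below both.

Suppose that $w\succ x$ and $w\succ z$. By exchanging $i$ and $j$, we may assume $\sigma(z,x)\le1/2$. Since $\sigma(w,x)>1/2$, some $x'$ on the part of the path from $w$ to $z$ has $\sigma(x',x)=1/2$. Then $x\sim x'$, and $x'$ is comparable with $z$. Hence $x$ is comparable with $z$. The case in which $w$ is below both is the same with the inequalities reversed.
\end{proof}

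\begin{lemma}\label{lem:line}
In an $(M,c)$ indifferent general rating system, there are skills $(x_r)_{r\in\rr}$ such that $\sigma'(r,r'):=\sigma(x_r,x_{r'})$ is a skill curve and every skill $x$ satisfies $x\sim x_r$ for some $r$.
\end{lemma}
\begin{proof}
Fix a skill $o$ and put $u(x)=\sigma(x,o)$. The image $I=u(X)$ is an interval. By Lemma \ref{lem:comparable}, $u(x)=u(x')$ exactly when $x\sim x'$, and $u(x)>u(x')$ exactly when $x\succ x'$. So $\sigma(x,y)=F(u(x),u(y))$ for a function $F$ on $I^2$ that increases in its first argument and decreases in its second.

The monotone function $F(\cdot,u(y))$ has image $\sigma(X,y)$, which is an interval, and so it is continuous. The same holds in the second argument. Then $F$ is jointly continuous: its values on a rectangle lie between its values at two opposite corners, and these corners can be chosen one coordinate at a time.

Choose a continuous weakly increasing surjection $\pi:\rr\to I$, and choose $x_r$ with $u(x_r)=\pi(r)$. Then $\sigma'(r,r')=F(\pi(r),\pi(r'))$ is a skill curve, and every skill is equivalent to some $x_r$.
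\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Every rating system is a general rating system, so our constructions carry over. For the bounds, take an $(M,c)$ indifferent general system and apply Lemma \ref{lem:line}. Choose a record $\rho_r$ with estimate $x_r$, and put $K'(r,r')=K(\rho_r,\rho_{r'})$.

By \eqref{eq:gengain}, the gains that \eqref{eq:gain} assigns to $(\sigma',K')$ are gains of the general system. So $(\sigma',K')$ inherits each of its indifference properties. Replacing each skill in a $p$-chain by an equivalent $x_r$ gives a $p$-chain for $\sigma'$, which is ascending by monotonicity. Section \ref{sec:lower} did not use the symmetry of $K$, so its bounds apply. This extends Theorems \ref{thm:threshold} and \ref{thm:square}.

Now suppose the general system is optimally indifferent and has full scale. Then so is $(\sigma',K')$, and Section \ref{sec:char} gives $\sigma'(r,r')=\Lambda(\beta'(r)-\beta'(r'))$ with $\beta'$ continuous and unbounded above. The function $\beta(x):=\Lambda^{-1}(\sigma(x,x_0))$ is continuous, and it equals $\beta'(r)-\beta'(0)$ when $x\sim x_r$. Hence $\sigma(x,y)=\Lambda(\beta(x)-\beta(y))$. Repeating the limit \eqref{eq:limit} for a fixed record $\rho$, using \eqref{eq:gengain}, shows that $K(\rho,\rho')e^{-|\beta(\hat\rho)-\beta(\hat\rho')|}$ does not depend on $\rho'$.

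Conversely, suppose $\sigma$ and $K$ have the stated form. All gains of $(\rho,x^*)$ have the sign of $\beta(x^*)-\beta(\hat\rho)$. The factor $C(\rho)$ is common to these gains, so the calculations in Lemmas \ref{lem:construct} and \ref{lem:laplace} give optimal indifference.
\end{proof}

\appendix
\section{Extra Proofs}\label{app}

Both lower bounds in Theorem \ref{thm:square} use the same template. Given an odd, continuous, strictly increasing $h$, an even positive $\kappa$, and $T>0$, define
$$\sigma(x,y)=\frac12+\frac{h(\beta_T(x)-\beta_T(y))}{2h(T)},\qquad K(x,y)=\kappa\bigl(\beta_T(x)-\beta_T(y)\bigr).$$
Put $u=\beta_T(x)-\beta_T(y)$ and $v=\beta_T(x^*)-\beta_T(y)$. Then $t:=|v-u|$ does not depend on $y$, and
$$2h(T)\,|\gamma(x,x^*\mid y)|=G(u,v):=\kappa(u)\,|h(v)-h(u)|.$$
So the system is $(1/2,c)$ indifferent provided that, for each fixed $t>0$, the values of $G$ are within a factor $c$ of each other. Also, the multiples of $\tau$ in $[0,T]$ form a $p$-chain provided that $h(\tau)\ge(2p-1)h(T)$.

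\begin{lemma}\label{app:smallp}
For each $c>1$, we have $\liminf_{p\downarrow1/2}\,(2p-1)N(p,c)\ge c^2$.
\end{lemma}
\begin{proof}
Fix $1<b<c$, and choose $a\in(0,1)$ with $4^a/(1-a)\le c/b$. Let
$$s(w)=\min\bigl\{b^2,\max\{1,|w|^{-a}\}\bigr\},\qquad h(w)=\int_0^ws,\qquad\kappa=s^{-1/2},$$
where $s(0)=b^2$. On $(0,\infty)$, the function $s(w)$ is weakly decreasing and $w^as(w)$ is weakly increasing. Hence $h$ is concave there, and $h(w)/w\le s(w)/(1-a)$.

Let $A=|h(v)-h(u)|/t$ be the average of $s$ between $u$ and $v$, and put $L=\max\{|u|,t\}$. We claim that
$$2^{-a}s(L)\ \le\ s(2L)\ \le\ A\ \le\ \frac{h(L/2)}{L/2}\ \le\ \frac{2^a}{1-a}\,s(L).$$
The outer inequalities follow from the properties just listed, and the second holds because $|u|,|v|\le2L$. For the third, if $uv<0$ then $L=t=|u|+|v|$, and concavity gives $h(|u|)+h(|v|)\le2h(L/2)$. If $uv\ge0$ then $R:=\max\{|u|,|v|\}\ge L$, and concavity gives $A\le h(R)/R\le h(L/2)/(L/2)$.

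Since $s(L)=\min\{s(u),s(t)\}$, we can write
$$G(u,v)=t\sqrt{s(t)}\cdot\frac{A}{s(L)}\cdot\frac{\min\{s(u),s(t)\}}{\sqrt{s(u)s(t)}}.$$
The last factor lies in $[1/b,1]$. So for fixed $t$, the value of $G$ varies by a factor at most $b\,4^a/(1-a)\le c$.

Now fix $T$ and put $\tau=(2p-1)h(T)/b^2$. For $p$ close enough to $1/2$ we have $s=b^2$ on $[0,\tau]$, and so $h(\tau)=(2p-1)h(T)$. This gives a $p$-chain with $\lfloor T/\tau\rfloor$ steps. The limit inferior is therefore at least $b^2T/h(T)$. Let $T\to\infty$, so that $h(T)/T\to1$, and then let $b\to c$.
\end{proof}

\begin{lemma}\label{app:largec}
For $1/2<p<1$ and $c\ge6$, we have $N(p,c)\ge\left\lfloor\dfrac{c^2(1-p)^2}{36\,p(2p-1)}\right\rfloor$.
\end{lemma}
\begin{proof}
Put $b=c/6\ge1$, and take
$$h(w)=\frac{w}{1+|w|}+\frac{w}{b^2},\qquad\kappa(w)=\min\{1+|w|,b\}.$$
Then $G(u,v)=\kappa(u)(\Delta+t/b^2)$, where
$$\Delta:=\left|\frac{v}{1+|v|}-\frac{u}{1+|u|}\right|=\frac{t+2\max\{0,-uv\}}{(1+|u|)(1+|v|)}.$$
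Let $g=\min\{t,b\}+t/b$. We show that $g/(2b)\le G\le3g$, which gives the factor $6b=c$.

For the upper bound, $\Delta\le2$. Also $(1+|u|)\Delta\le3t$, because $|u|\le t$ when $uv<0$. Hence $G\le\min\{3t,2b\}+t/b\le3g$.

For the lower bound, if $\kappa(u)=b$ then $G\ge t/b\ge g/(2b)$. Otherwise $\kappa(u)=1+|u|<b$ and $1+|v|\le b+t$, so
$$G\ge\frac{t}{b+t}+\frac{t}{b^2}\ge\frac{\min\{t,b\}}{2b}+\frac{t}{b^2}\ge\frac{g}{2b}.$$

Finally, take $\tau=p/(1-p)$ and $T=b^2(1-p)/(2p-1)$. Then $h(\tau)\ge p$ and $h(T)\le1+T/b^2=p/(2p-1)$. We obtain a $p$-chain with $\lfloor T/\tau\rfloor$ steps, as claimed.
\end{proof}

\end{document}
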